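# The Poisson Clock of Factored Uniformization Tracks Oscillating Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored uniformization returns a Poisson mixture of factored distributions, which is projected away if filtering continues. We ask whether the correlations in this mixture are real. For networks that oscillate, they are. Consider $n$ identical variables on a good expander of degree $D$, whose mean-field equation has a stable limit cycle with a dense basin. We show that the KL-divergence from the true joint distribution to the mixture is $O(n/D)$ at all times, and that this order is sharp. On the complete graph the error is bounded independently of size and time, whereas every factored distribution has error $\Omega(n)$ from time $n$ onward. With $d\ge2$ badly approximable frequencies, the largest error on the complete graph is $\Theta(n^{d/(d+1)})$.

## 1 Oscillating Continuous-Time Systems

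Celikkaya, Shelton and Lam (2011) give two ways to propagate a factored belief in a continuous time Bayesian network. One integrates a projected ODE. The other, factored uniformization, projects each step of the uniformized chain and averages over a Poisson number of steps. They bound its error term by term, so their analysis gives the averaging no credit, and they leave open how the bound scales with $n$.

The averaging matters when the system oscillates. A population of size $n$ loses its phase, with variance of order $t/n$ at time $t$. The Poisson clock ticks at a rate of order $n$, so its timing error has variance of the same order. We prove that this match is enough to approximate the entire joint distribution.

Phase diffusion itself is well understood (Giacomin et al., 2018; Bressloff and MacLaurin, 2020). The closest result for populations is that of Luçon and Poquet (2021), who prove weak convergence of the phase of interacting diffusions on times of order $n$. Time-uniform mean-field bounds typically need a stable equilibrium (Lacker and Le Flem, 2023; Cohen and Huffman, 2025) or quotient out the phase (Delarue and Tse, 2021; Banerjee, 2026). Mixtures of products are known to approximate mean-field Gibbs measures (Jalowy et al., 2024). By contrast, we bound the KL-divergence of the full distribution, phase included, at all times and on graphs that may have bounded degree.

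### 1.1 Parameterization

Each of the $n$ variables takes values in a finite set $S$. We identify values with vertices of the simplex $\Delta$ of distributions on $S$, written as row vectors. Each variable has $D$ parents and $D$ children, and there are no self-loops. Let $A_{ij}=1/D$ if $j$ is a parent of $i$, and $0$ otherwise. The parent histograms and the global histogram are
$$h_i=\sum_jA_{ij}x_j,\qquad m=\frac1n\sum_jx_j .$$
Variable $i$ has intensity matrix $R(h_i)$, where $R$ is smooth on $\Delta$ with off-diagonal entries at least $r>0$. The full rate matrix is $Q$. The state $X_t$ has distribution $p_t=z_0^{\otimes n}e^{Qt}$, where $z_0\in\Delta$ has positive entries.

Let $B=A-\mathbf 1\mathbf 1^\top/n$, and let $\lambda$ be its operator norm. The complete graph has $\lambda=1/(n-1)$, and non-bipartite Ramanujan graphs have $\lambda\le2/\sqrt D$. As $\operatorname{tr}B=-1$ and $\|B\|_F^2=n/D-1$, a small $\lambda$ forces both $n$ and $D$ to be large.

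The mean-field equation is $\dot z=f(z)=zR(z)$. We write $\varphi_t$ for its flow and $\bar z_t=\varphi_tz_0$.

**Definition 1.** *The system is a* $d$-frequency oscillator *if there are a dense, relatively open, forward-invariant set $U\subset\Delta$ containing $z_0$, a vector $\omega\ne0$, and smooth maps $\theta:U\to\mathbb R^d/\mathbb Z^d$ and $\gamma:\mathbb R^d/\mathbb Z^d\to U$ with $\theta\circ\gamma=\mathrm{id}$, such that:*

1. *$\theta(\varphi_tz)=\theta(z)+\omega t$;*
2. *with $y(z)=z-\gamma(\theta(z))$, the supremum and the Lipschitz constant of $y\circ\varphi_t$ on any compact subset of $U$ decay exponentially in $t$.*

We assume this throughout. It holds with $d=1$ whenever $z_0$ is attracted to a linearly stable periodic orbit with a dense basin. Then $\theta$ is the asymptotic phase (Guckenheimer, 1975), and the decay comes from Floquet theory.

**Example.** *Let $|S|=2d+1$, and take affine coordinates $\zeta\in\mathbb C^d$ on $\Delta$ that vanish at the uniform distribution. Define $f$ by*
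$$\dot\zeta_j=-\chi(|\zeta_j|/\epsilon)\,\zeta_j+2\pi i\epsilon\nu_j\zeta_j,$$
*where $\chi$ is smooth and nondecreasing, equals $-1$ near $0$ and $1$ on $[2,\infty)$, and has $\chi(1)=0<\chi'(1)$. For small $\epsilon$, the rates $R_{ab}(z)=z(b)+f(z)(b)=1/|S|+O(\epsilon)$, $a\neq b$, are positive and satisfy $zR(z)=f(z)$. For $\nu\ne0$ this is an oscillator with $\theta_j=\arg\zeta_j/2\pi$ and $\omega=\epsilon\nu$.*

## 2 Factored Uniformization

### 2.1 The Mixture

The uniformization rate $\alpha$ is the sum of the variables' maximal exit rates, so it is of order $n$. With $M=I+Q/\alpha$ and $w_t(k)=e^{-\alpha t}(\alpha t)^k/k!$, we have $p_t=\sum_kw_t(k)\,p_0M^k$. The algorithm replaces each multiplication by $M$ with that multiplication followed by projection onto the marginals. Its output is
$$\hat p_t=\sum_kw_t(k)\,z_k^{\otimes n},\qquad z_{k+1}=z_k+\frac1\alpha z_k\bar R(z_k).$$
Here $\bar R(z)=R(z)+O(1/D)$ is the mean of $R(h_i)$ under $z^{\otimes n}$. So the polygon that visits $z_k$ at time $k/\alpha$ solves the mean-field equation up to a drift error $O(1/D)$.

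The exact expansion and the data processing inequality give
$$D_{KL}(p_{t+s}\|p_t)\le D_{KL}(w_{t+s}\|w_t)\le\alpha s^2/t. \tag{1}$$
In words, the system cannot keep better time than its Poisson clock. The same idea underlies the kinetic uncertainty relation (Di Terlizzi and Baiesi, 2019).

### 2.2 Notation

Positive constants $c,C$ depend only on $R$ and $z_0$, unless subscripted. We assume $\lambda\le\lambda_0$ for a sufficiently small constant $\lambda_0$ of the same kind. Entropy is denoted $H$.

Let $\eta_i=h_i-m=\sum_jB_{ij}x_j$ and
$$W(x)=\sum_{a,b\in S}\Big|\sum_ix_i(a)\eta_i(b)\Big|+\sum_i|\eta_i|^2\le C\lambda n,\qquad \bar W=\sup_tE\,W(X_t).$$
The histogram obeys $dm_t=(f(m_t)+g_t)\,dt+dN_t$. Here $g=\frac1n\sum_ix_i(R(h_i)-R(m))$, so $|g|\le CW/n\le C\lambda$ by Taylor expansion. The martingale $N$ has jumps $O(1/n)$ at total rate $O(n)$. Over a bounded time it therefore has variance $O(1/n)$, and it exceeds a fixed level with probability exponentially small in $n$. Gronwall's inequality gives
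$$\sup_{u\le T}|m_{t+u}-\varphi_um_t|\le C_T\Big(\int_t^{t+T}|g|+\sup_{u\le T}|N_{t+u}-N_t|\Big), \tag{2}$$
and since $|g|^2\le C\lambda W/n$,
$$E\sup_{u\le T}|m_{t+u}-\varphi_um_t|^2\le C_T(1+\lambda\bar W)/n. \tag{3}$$

The drift of $m(a)$ is at least $r-r'm(a)$, where $r'$ is $r$ plus the maximal exit rate of a variable. The same holds for the flow and the polygon. Put $\rho=\min(r/r',\min_az_0(a))$. Then both preserve $\Delta_\rho=\{z\in\Delta:\min_az(a)\ge\rho\}$. Also $V=(\rho-m(a))_+^2$ satisfies $QV\le-2r'V+C/n$, so $E\operatorname{dist}(m_t,\Delta_\rho)^2\le C/n$.

Fix a maximal $n^{-1/2}$-separated subset of $\Delta_\rho$, and let $Z_t$ be its point nearest to $m_t$. For any random vector $Y$,
$$E|m_t-Z_t|^2\le C/n,\qquad H(Z_t\mid Y)\le C+nE|Z_t-Y|^2. \tag{4}$$
The second bound is Gibbs' inequality, as the weights $e^{-n|z-Y|^2}$ have a bounded sum over the grid. Finally, for $z\in\Delta_\rho$,
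$$-\ln z^{\otimes n}(x)=nH(m)+nD_{KL}(m\|z),\qquad D_{KL}(m\|z)\le|m-z|^2/\rho. \tag{5}$$

## 3 Bounds for the True Process

### 3.1 Divergence Given the Histogram

We first show that the state is nearly factored once $Z_t$ is known. Let
$$G_t=E\,D_{KL}\big(\mathrm{law}(X_t\mid Z_t)\,\|\,Z_t^{\otimes n}\big).$$
We use the relative entropy method (Yau, 1991; Jabin and Wang, 2018), recentering the reference distribution after each unit of time.

**Lemma 2.** *$\bar W\le Cn/D$, and $G_t\le Cn/D$ for all $t$.*

*Proof.* We bound each quantity by the other.

*Step 1.* Let $x\sim z^{\otimes n}$ and $\xi_i=x_i-z$. For a matrix $P$ with $32\kappa^2\|P\|^2\le1$,
$$\ln E\exp\Big(\kappa\sum_{i\ne j}P_{ij}\xi_i(a)\xi_j(b)\Big)\le16\kappa^2\|P\|_F^2. \tag{6}$$
This follows by decoupling, as in Rudelson and Vershynin (2013). The sum is four times the average, over subsets $I$, of its part with $i\in I$ and $j\notin I$. By Jensen's inequality we may fix $I$. By Hoeffding's lemma, replacing both independent blocks by standard Gaussians only increases the expectation. It then equals $\prod(1-16\kappa^2s^2)^{-1/2}$ over the singular values $s$ of the block of $P$, which gives (6).

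The rows and columns of $B$ sum to zero. So $W$ is a sum of boundedly many absolute values of forms $\sum_{i,j}P_{ij}\xi_i(a)\xi_j(b)$, with $P=B$ or $P=B^\top B$. In both cases $\|P\|\le\lambda$, $\|P\|_F^2\le n/D$ and $\sum_i|P_{ii}|\le n/D$. For any fixed $\kappa>0$ and small enough $\lambda_0$, Hölder's inequality gives $\ln Ee^{\kappa W}\le C_\kappa n/D$. The variational formula for the KL-divergence, applied given $Z_t$, yields
$$E\,W(X_t)\le G_t/\kappa+C_\kappa n/D. \tag{7}$$

*Step 2.* For $u\in[0,1]$, let $\mu=\mathrm{law}(X_{t+u}\mid Z_t)$, $z=\varphi_uZ_t$, $q=z^{\otimes n}$ and $\ell=\mu/q$. Differentiation gives
$$\frac d{du}D_{KL}(\mu\|q)=-\sum_{x\ne x'}q(x)Q(x,x')\Big[\ell(x)\ln\frac{\ell(x)}{\ell(x')}-\ell(x)+\ell(x')\Big]+E_\mu\psi,$$
$$\psi(x)=\sum_i\frac{\big(z(R(h_i)-R(z))\big)(x_i)}{z(x_i)}.$$
The bracket is nonnegative, and each rate into a value $b$ is at least $rz(b)$. By Jensen's inequality, the sum over $x,x'$ is therefore at least
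$$r\sum_iD_{KL}(\mu_{i|-i}\|z)\ge rD_{KL}(\mu\|q).$$
This is the entropy tensorization used by Celikkaya et al. (2011, Lemma 1).

Next, $\psi=\sum_i\beta(x_i,h_i-z)+O(\sum_i|h_i-z|^2)$ for a bounded bilinear form $\beta$. We have $\beta(z,\cdot)=0$ because the rows of $R$ sum to zero. Substituting $h_i-z=\eta_i+(m-z)$ gives $|\psi|\le C(W+n|m-z|^2)$.

By (3) and (4), both $m_{t+u}$ and $Z_{t+u}$ have mean squared distance at most $C(1+\bar W)/n$ from $z$. Hence $F(u)=E\,D_{KL}(\mu\|q)$ satisfies $F(u)\le e^{-ru}G_t+C(1+\bar W)$. Furthermore,
$$\begin{aligned}G_{t+u}-F(u)&\le H(X_{t+u}\mid Z_t)-H(X_{t+u}\mid Z_{t+u})+nE\,D_{KL}(m_{t+u}\|Z_{t+u})\\&\le H(Z_{t+u}\mid Z_t)+C\\&\le C(1+\bar W).\end{aligned}$$
The first line uses (5), the second the chain rule with (4) and (5), and the third (4). The same comparison with $z_0$ in place of $z$ gives $G_0\le C$.

Thus $\sup_tG_t\le C_1(1+\bar W)$, where $C_1$ does not depend on $\kappa$. Taking $\kappa=2C_1$ in (7) finishes the proof. □

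In particular $E|g_t|\le C/D$, and the right side of (3) is at most $C_T/D$.

### 3.2 Distance from the Attractor

**Lemma 3.** *There is a compact $K\subset U$ that contains the polygon and every $\bar z_t$, such that for all $t$,*
$$\Pr(m_u\notin K\text{ for some }u\in[t,t+n])\le Ce^{-cn}.$$

*Proof.* We compare escape and return probabilities, in the manner of Freidlin and Wentzell. Let $\Gamma$ be the image of $\gamma$. Choose $\epsilon$ so that the closed $2\epsilon$-neighborhood $V$ of $\Gamma\cup\{z_0\}$ lies in $U$. Choose $T$ so that $\varphi_TV$ is within $\epsilon$ of $\Gamma$. Let $K\subset U$ be a compact neighborhood of $\bigcup_{u\le T}\varphi_uV$.

By (2), a histogram that starts in $V$ stays in $K$ for time $T$ and ends in $V$, except with probability $Ce^{-c_1n}$. The flow and the polygon always do so.

Now choose finitely many closed balls in $U$ whose centers are $\delta$-dense in $\Delta$. From any state, changing at most $C\delta n$ variables puts the histogram in one of these balls. The probability that exactly these jumps occur within time $\delta$ is at least $(r\delta)^{C\delta n}e^{-\alpha\delta}$. This exceeds $e^{-c_1n/2}$ for a small constant $\delta$.

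For some multiple $T'$ of $T$, the map $\varphi_{T'-\delta}$ takes all the balls within $\epsilon$ of $\Gamma$. By (2), the histogram then follows into $V$ with probability at least $1/2$. So $\pi_j=\Pr(m_{jT'}\notin V)$ satisfies
$$\pi_{j+1}\le(1-\tfrac12e^{-c_1n/2})\pi_j+Ce^{-c_1n},\qquad\pi_0\le Ce^{-cn}.$$
Thus $\pi_j\le Ce^{-cn}$ for all $j$. A union bound over $O(n)$ further blocks of length $T$ gives the claim. □

**Lemma 4.** *For all $t$,*
$$E\big[|y(m_t)-y(\bar z_t)|^2;\,m_t\in K\big]\le\frac CD,\qquad E\big[|\theta(m_t)-\theta(\bar z_t)|^2;\,m_t\in K\big]\le\frac{C(1+t)}D .$$
*Each step $z_k\to z_{k+1}$ advances $\theta$ by $(\omega+O(1/D))/\alpha$. For $k\ge\alpha t/2$,*
$$|y(z_k)-y(\bar z_t)|\le C/D+Ce^{-ct}\min(1,|k/\alpha-t|).$$

*Proof.* The phase bound is trivial for $t>n$. For $t\le n$, stop the process on leaving $K$, and lift $\theta$ to $\mathbb R^d$. As $\theta'f=\omega$, Dynkin's formula gives, up to that time,
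$$\theta(m_t)-\theta(\bar z_t)=\tilde N_t+O\Big(|m_0-z_0|+\int_0^t(|g|+1/n)\Big), \tag{8}$$
where $\tilde N$ is a martingale with variance at most $Ct/n$. The integral has mean at most $Ct/D$. Distances on the torus are bounded, so this first moment also controls its contribution to the squared distance.

For $y$, partition $[t_0,t]$, with $t_0=(t-n)_+$, at times $t_j$ one unit apart (the first step may be shorter). Then $y(m_t)-y(\varphi_{t-t_0}m_{t_0})$ is the sum of the terms
$$y\varphi_{t-t_j}(m_{t_j})-y\varphi_{t-t_j}(\varphi_{t_j-t_{j-1}}m_{t_{j-1}}).$$
On the event that the histogram stays in $K$, the $j$th term has $L^2$ norm at most $Ce^{-c(t-t_j)}D^{-1/2}$, by Definition 1 and (3). The remainder $y(\varphi_{t-t_0}m_{t_0})-y(\bar z_t)$ is $O(|m_0-z_0|)$ if $t\le n$ and $O(e^{-cn})$ otherwise. In both arguments Lemma 3 disposes of paths that leave $K$.

The phase step is a Taylor expansion. The same telescoping for the polygon gives $|y(z_k)-y(\bar z_{k/\alpha})|\le C/D$. Finally, Definition 1 gives $|y(\bar z_s)-y(\bar z_t)|\le Ce^{-c\min(s,t)}\min(1,|s-t|)$. □

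### 3.3 Entropy of the Histogram

Since $\theta'f=\omega$, the field $f$ has no zero in $U$. So there is a constant $s_0\in(0,1]$ such that
$$|\varphi_sz-\varphi_{s'}z|\ge c|s-s'|\quad\text{whenever }s,s'\in[0,s_0]\text{ and }\operatorname{dist}(z,K)\le c. \tag{9}$$
The histogram therefore measures elapsed time accurately. By (1) it cannot reveal absolute time accurately, so it must be spread out.

**Lemma 5.** *$H(Z_t)\ge\frac12\ln(1+\min(t,n))-Cn/D$.*

*Proof.* We may assume $t\ge1$. Let $L=\lfloor\sqrt{\min(t,n)}\rfloor$ and $s_j=js_0/\sqrt n$ for $1\le j\le L$. Let $J$ be uniform on $\{1,\dots,L\}$ and independent of the process. With $Z=Z_t$ and $Z'=Z_{t+s_J}$,
$$\begin{aligned}\ln L=H(J\mid Z)&\le H(Z')+H(J\mid Z,Z')\\&\le H(Z)+I(J;Z')+H(Z'\mid Z,J)+H(J\mid Z,Z').\end{aligned}$$
By (1), $I(J;Z')\le\max_jD_{KL}(p_{t+s_j}\|p_t)\le C$. By (3) and (4), $E|Z'-\varphi_{s_J}Z|^2\le C/D$, and hence $H(Z'\mid Z,J)\le Cn/D$.

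Let $\hat J$ minimize $|Z'-\varphi_{s_j}Z|$ over $j$. Except with probability $C/n$, inequality (9) applies to $Z$ and gives $|J-\hat J|\le C\sqrt n\,|Z'-\varphi_{s_J}Z|$. In any case $(J-\hat J)^2\le n$. Gibbs' inequality gives $H(J\mid Z,Z')\le C+E(J-\hat J)^2\le Cn/D$. □

## 4 Bounds for the Mixture

By (5) and Lemma 2,
$$D_{KL}(p_t\|\hat p_t)\le Cn/D-H(Z_t)+E\Lambda_t(m_t),\qquad\Lambda_t(m)=-\ln\sum_kw_t(k)e^{-n|m-z_k|^2/\rho}. \tag{10}$$
As $\Lambda_t\le Cn$, the event $m_t\notin K$ contributes $O(1)$, and we ignore it. For $m,z\in K$,
$$|m-z|\le|y(m)-y(z)|+C|\theta(m)-\theta(z)|.$$

Let $k_0=\lceil\alpha t\rceil$ and $\Theta=|\theta(m_t)-\theta(z_{k_0})|$. Lemma 4 gives $E\Theta^2\le C(1+t)/D$. Also $|z_k-z_{k_0}|\le C|k-k_0|/\alpha$. Jensen's inequality then yields
$$E\Lambda_t(m_t)\le C(1+t)\,n/D. \tag{11}$$

For larger times we use Stirling's formula. If $t\ge1$ and $\alpha t/2\le k\le2\alpha t$,
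$$w_t(k)\ge c(\alpha t)^{-1/2}e^{-(k-\alpha t)^2/\alpha t}. \tag{12}$$
Suppose a set of indices has at least $\nu$ members in every block of $\ell\le\alpha t/2$ consecutive indices. Summing (12) over the $\lceil\sqrt{\alpha t}/\ell\rceil$ blocks starting at $k_0$ shows that its members in $[\alpha t,2\alpha t]$ have total weight at least
$$c\,(\nu/\ell)\,e^{-2\ell^2/\alpha t}. \tag{13}$$

### 4.1 One Frequency

**Theorem 6.** *For a one-frequency oscillator on any graph with $\lambda\le\lambda_0$,*
$$c\,\frac nD-C\le\sup_{t\ge0}D_{KL}(p_t\|\hat p_t)\le C\,\frac nD .$$

*Proof of the upper bound.* By (10) and Lemma 5, it suffices to show
$$E\Lambda_t(m_t)\le\tfrac12\ln(1+\min(t,n))+Cn/D.$$
For $t$ below a large constant $T_0$, this follows from (11).

Call $k$ *good* if $|\theta(z_k)-\theta(m_t)|\le n^{-1/2}$. By Lemma 4, $\theta(z_k)$ moves monotonically around the circle in steps of order $1/n$.

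For $T_0\le t\le n$, there are at least $c\sqrt n$ good indices with $|k/\alpha-t|\le C(\Theta+n^{-1/2})$. They lie in $[\alpha t/2,2\alpha t]$. By (12), their total weight is at least $ct^{-1/2}e^{-Cn\Theta^2/t}$. Using the last bound of Lemma 4 and $e^{-ct}\le C/t$,
$$\Lambda_t(m_t)\le\tfrac12\ln t+Cn\Big(\frac1D+|y(m_t)-y(\bar z_t)|^2+\frac{\Theta^2}t\Big).$$
The bracket has mean at most $C/D$.

For $t\ge n$, every block of $\ell=\lceil Cn\rceil$ indices contains $c\sqrt n$ good ones. By (13), those in $[\alpha t,2\alpha t]$ have weight at least $cn^{-1/2}$. So the same display holds with $\ln n$ in place of $\ln t$ and without $\Theta$. □

*Proof of the lower bound.* Let $q_t=\bar z_t^{\otimes n}$ and $\mathcal K=\sup_{t\le T}D_{KL}(p_t\|q_t)$, for a constant $T$ chosen below. As $\hat p_t(x)\le e^{-nH(m)}$, (5) and (3) give
$$D_{KL}(p_t\|\hat p_t)\ge D_{KL}(p_t\|q_t)-C(1+\lambda n/D)\qquad(t\le T).$$
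It remains to prove $\mathcal K\ge cn/D$.

Write $z=\bar z_t$ and $\sigma(a)=\dot z(a)/z(a)$, so that $z\sigma=0$. Let
$$Y=\sum_{i,j}A_{ij}\sigma(x_i)\sigma(x_j),\qquad v_i=\sum_j(A_{ij}+A_{ji})\sigma(x_j).$$
Then $(Q+\partial_t)Y=Y'+\sum_iV_i$, where
$$Y'=\sum_iv_i\,(R(z)\sigma+\dot\sigma)(x_i),\qquad V_i=v_i\,\big((R(h_i)-R(z))\sigma\big)(x_i).$$
Differentiating $z\sigma=0$ shows that $R(z)\sigma+\dot\sigma$ is centered under $z$.

Each $F\in\{Y,Y',\sum_iV_i\}$ satisfies $\ln E_{q_t}e^{\kappa(F-E_{q_t}F)}\le C\kappa^2n/D$ for $|\kappa|\le c$. For $Y$ and $Y'$, which have mean zero, this follows from (6) and Hölder's inequality. For the third, $D|V_i|\le CD|v_i||h_i-z|$ has a bounded exponential moment by Hoeffding's inequality, and each variable enters at most $2D+1$ terms. We apply Finner's (1992) inequality: $E\prod_if_i\le\prod_i\|f_i\|_k$ when each independent variable enters at most $k$ of the $f_i\geq 0$. Consequently, for $0<\kappa\le c$,
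$$|E_{p_t}F-E_{q_t}F|\le\mathcal K/\kappa+C\kappa n/D .$$

Since $E_{q_t}[\sigma(x_j)(x_j-z)]=\dot z$, Taylor expansion gives
$$E_{q_t}\sum_iV_i=\Phi\,z\dot R\sigma+O(nD^{-3/2}),\qquad\Phi=\sum_{i,j}A_{ij}(A_{ij}+A_{ji})\ge n/D,$$
where $\dot R=\frac d{dt}R(\bar z_t)$. The quantity $\mathcal I=\sum_az(a)\sigma(a)^2$ is at least $|f(z)|^2\ge c$, and
$$\dot{\mathcal I}=2z\dot R\sigma-\sum_{a,b}z(a)R_{ab}(z)(\sigma(b)-\sigma(a))^2\le2z\dot R\sigma-2r\mathcal I .$$
So $\int_0^Tz\dot R\sigma\,dt\ge1$ for a large constant $T$. Integrating $\frac d{dt}E_{p_t}Y$ over $[0,T]$ now yields
$$n/D-CnD^{-3/2}\le C(\mathcal K/\kappa+\kappa n/D).$$
Taking $\kappa$ to be a small constant gives $\mathcal K\ge cn/D$. □

The upper bound also holds if the expansion is truncated at any $l\ge2\alpha t$ and renormalized. Truncation raises the weights used in (12), and it at most doubles the second moment used in (11).

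### 4.2 The Cost of Projection

**Theorem 7.** *For any oscillator with $\lambda\le\lambda_0$, any $t\ge n$ and any factored $q$,*
$$D_{KL}(p_t\|q)\ge cn-C.$$
*If instead $q$ results from running factored uniformization for time $\tau$ from any factored belief, the divergence is at least $cn/(1+\tau)-C$.*

*Proof.* By (1) and Pinsker's inequality, $p_t$ and $p_{t+s}$ are within $0.1$ in total variation for a small constant $s\le s_0$. By (3), (9) and Lemma 3, there is a constant $\epsilon$ with $\Pr(|m_{t+s}-m_t|>2\epsilon)\ge0.9$. For any ball $\mathcal B$ of radius $\epsilon$, it follows that $\Pr(m_t\in\mathcal B)+\Pr(m_{t+s}\in\mathcal B)\le1.1$. Hence $\Pr(m_t\in\mathcal B)\le0.6$.

Under a factored $q$, the histogram lies in one such ball except with probability $Ce^{-cn}$, by Hoeffding's inequality. Each projected step moves the mean histogram by $O(1/n)$. So in the second case, the Poisson tail bound gives the same with $Ce^{-cn/(1+\tau)}$. Both claims follow from
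$$D_{KL}(p\|q)\ge p(\mathcal E)\ln\frac1{q(\mathcal E)}-\ln2, \tag{14}$$
which holds for every event $\mathcal E$. □

On the complete graph, cutting the run into intervals of bounded length therefore raises the long-run error from $O(1)$ to $\Omega(n)$. Also, $p_0M^k$ and $p_t$ have the same limit, so each late term of the expansion has error $\Omega(n)$. No term-by-term bound can give Theorem 6.

### 4.3 Several Frequencies

For $d\ge2$, one clock cannot imitate $d$ diffusing phases directly. It can still reach any combination of phases by running far enough along the orbit.

Call $\omega$ *badly approximable* if $|\omega\cdot j|\ge c|j|^{1-d}$ for all nonzero $j\in\mathbb Z^d$. We use two classical consequences (Cassels, 1957, Chapter V; Bourgain et al., 1998):

* (a) For $0<\delta<1$, the set $\{\omega s:0\le s\le C\delta^{1-d}\}$ is $\delta$-dense in the torus.
* (b) For all real $s$ and nonzero $j\in\mathbb Z^d$, $|\omega s-j|\ge c(1+|s|)^{-1/(d-1)}$.

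**Theorem 8.** *For an oscillator with $d\ge2$ and badly approximable $\omega$, on the complete graph with $n$ large,*
$$c\,n^{d/(d+1)}\le\sup_{t\ge0}D_{KL}(p_t\|\hat p_t)\le C\,n^{d/(d+1)} .$$

*Proof.* Let $t_*=n^{d/(d+1)}$ and $\delta=n^{-1/(2d+2)}$, so that $t_*=n\delta^2=\delta^{-2d}$.

For $t\le t_*$, the upper bound follows from (10) and (11). For $t\ge t_*$, let $\ell=\lceil C\alpha\delta^{1-d}\rceil$. Over $\ell$ steps the polygon accumulates phase error $O(\delta^{1-d}/n)=O(\delta)$. By (a), every block of $\ell$ indices therefore contains a $k$ with $|\theta(z_k)-\theta(m_t)|\le C\delta$. Then (13) and Lemma 4 give
$$E\Lambda_t(m_t)\le C\big(\ln n+n\delta^{2-2d}/t_*+n\delta^2\big)\le Ct_* .$$

For the lower bound, take $t=t_*$ and a unit vector $v\perp\omega$. The derivative $\theta'$ has rank $d$ near the image of $\gamma$, since $\theta\circ\gamma=\mathrm{id}$. It then has rank $d$ throughout $U$, since $\theta=\theta\circ\varphi_u-\omega u$.

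In every state, at least $n/|S|$ variables share a value, and their possible jumps span the tangent space of $\Delta$. So the martingale $v\cdot\tilde N$ of (8) accumulates variance at rate at least $c/n$ while the histogram is in $K$. Thus $E(v\cdot\tilde N_t)^2\ge c\delta^2$, and Burkholder's inequality gives $E|\tilde N_t|^4\le C\delta^4$. The error term in (8) has mean $O(n^{-1/2}+\delta^2)=o(\delta)$.

By the Paley–Zygmund and Markov inequalities, there are constants $c_2,C_2$ such that $p_t(\mathcal E)\ge c$ for the event
$$\mathcal E=\big\{m\in K,\ \theta(m)=\theta(\bar z_t)+\Xi\text{ for some }\Xi\in\mathbb R^d\text{ with }|v\cdot\Xi|\ge c_2\delta,\ |\Xi|\le C_2\delta\big\}.$$

Now sample from $\hat p_t$ by drawing $k\sim w_t$ and then $x\sim z_k^{\otimes n}$. Put $s=k/\alpha-t$, and fix a small $\epsilon$. Except with probability $Ce^{-c\epsilon^2t_*}$, the Poisson and Hoeffding tail bounds give
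$$|s|\le\epsilon\delta^{1-d},\qquad|m-z_k|\le\epsilon\delta.$$
If $\mathcal E$ also held, Lemma 4 would give a $j\in\mathbb Z^d$ with $|\omega s-j-\Xi|\le C(\epsilon\delta+\delta^2)$. For small $\epsilon$ and large $n$, the case $j=0$ contradicts $|v\cdot\Xi|\ge c_2\delta$, and the case $j\ne0$ contradicts (b). So $\hat p_t(\mathcal E)\le Ce^{-ct_*}$, and (14) finishes the proof. □

**Example.** *On the complete graph, our three-valued system has error $O(1)$ at all times. The five-valued system with $\nu=(1,\sqrt2)$ has largest error $\Theta(n^{2/3})$. In both, the factored ODE method has error $\Omega(n)$ for $t\ge n$.*

## 5 Adding Evidence

Suppose that a set $O$ of variables is observed at time $t$. The mixture is conditioned exactly by multiplying its $k$th weight by $\prod_{i\in O}z_k(x_i)$ and renormalizing. By the chain rule, the expected divergence of the posterior obeys the upper bounds of Theorems 6 and 8. The observations thus inform the unobserved variables through the phase, whereas conditioning a factored belief leaves those variables unchanged.

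Our bounds do not cover interval evidence or approximate propagation past an observation.

## 6 Conclusion

For a limit cycle, the Poisson mixture computed by factored uniformization models the true uncertainty in phase well enough to keep the joint error at $O(n/D)$ forever. Projecting the mixture destroys this. With several badly approximable frequencies, the single clock still gives a sublinear error on the complete graph, with exponent exactly $d/(d+1)$. The results assume identical variables on a good expander. Heterogeneous networks and chaotic attractors remain open.
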